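# THE HEIGHT EQUIVALENCE PROBLEM IN GRAMMATICAL INFERENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A context-free grammar $G$ presents its language as a sequence of finite sets $F_0(G),F_1(G),\dots$, where $F_i(G)$ consists of the words having a derivation tree of height $i$. Horváth, Kinber, Salomaa and Yu [2, Section 7] proposed to infer a grammar from this sequence. They solved some cases with one nonterminal and one nonterminating production. In general, they suggested starting from finitely many candidates and discarding those that disagree with the successive sets. They expected that one may stop as soon as a step discards nothing.

Whether one can know when to stop comes down to the following question. Call two grammars *height equivalent* if they yield the same sequence. Is height equivalence decidable? For two or more terminal letters, a negative answer can be read off from a theorem of Kunc [4], even with one nonterminal. This leaves open the two restrictions that appear in Theorems 5–7 of [2]: a one-letter alphabet, and a single nonterminal with a single nonterminating production.

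The first restriction looks harmless, since one-letter context-free languages are regular and their equality is decidable. We show that *height equivalence of one-letter grammars is decidable with two nonterminals and undecidable with three*. Together with Kunc's theorem, this settles the problem for every number of terminals and nonterminals. We also prove decidability for nonexpansive one-letter grammars with any number of nonterminals.

Under the second restriction we show, for every alphabet, that *the four sets $F_0,\dots,F_3$ determine the whole sequence, whereas the first three need not determine even the language*. This removes the assumption of boundary-markedness from Theorem 7 of [2], at the least possible cost in further sets.

The longest words of a one-letter grammar obey a recurrence in the operations max and $+$, and such recurrences are known to simulate machines. Balaji et al. [1] obtain subtraction by storing numbers relative to a common offset. Moosbrugger [6] also uses an offset, and simulates a two-counter machine by letting the terms of the current instruction win the maxima. We borrow both ideas. In these constructions the number of variables grows with the machine, whereas we need exactly three. The planar simulation in [3] uses general piecewise affine maps with fractional coefficients, which a grammar does not provide.

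On the positive side, Varonka and Watanabe [11] decide reachability for two-dimensional Bellman operators, whose coefficients are probabilities. Meister [5] studies membership problems for recurrences over sets of numbers. Our problem requires comparing two infinite sequences of sets.

Section 2 fixes the terminology and Section 3 proves undecidability. Sections 4 and 5 reduce the one-letter problem to the behaviour of the longest words, and Section 6 derives the decidability results. Larger alphabets are treated in Section 7.

**2. Definitions.** All grammars are context-free, and the empty word $\lambda$ is allowed as a right side. A production is *terminating* if its right side contains no nonterminal. An *$A$-tree* is a derivation tree of a terminal word from $A$, and its *length* is the length of that word. By nodes we mean nonterminal nodes. The *height* of a tree is the greatest depth of a node, the root having depth 0. As in [2], $F_i(G)$ refers to height exactly $i$.

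An *inference algorithm* for a class of grammars is given a finite list of candidates from the class, for instance all those within a size bound. It receives the sets $F_0,F_1,\dots$ of one candidate, and must halt with a grammar having the same sequence.

Such an algorithm exists if and only if height equivalence is decidable in the class. If it is decidable, read sets until the surviving candidates are pairwise height equivalent. Conversely, run the algorithm on the sets of $G$, with a list containing $G$ and $G'$, and suppose it halts after reading $F_k$. If $G'$ agrees with $G$ up to $F_k$, the same output must be correct for both. So the first $k+1$ sets decide whether they are height equivalent.

In Sections 3–6 the terminal alphabet is $\{a\}$. We discard nonterminals that derive no terminal word, the case of an empty language being trivial. Let $X_i^A$ be the set of lengths of $A$-trees of height at most $i$, and $Y_i^A$ the corresponding set for height exactly $i$. Put $M_i^A=\max X_i^A$, where $\max\emptyset=-\infty$; in particular, $M_{-1}^A=-\infty$. Then

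$$M_{i+1}^A=\max_{A\to\omega}\Big(|\omega|_a+\sum_{B\text{ in }\omega}|\omega|_B\,M_i^B\Big).\tag{1}$$

Let $R_i^{AB}$ consist of the lengths of the words obtained from $\omega\omega'$, for some production $A\to\omega B\omega'$, by expanding each nonterminal with a tree of height at most $i$. With elementwise addition of sets,

$$Y_{i+1}^A=\bigcup_B\,(R_i^{AB}+Y_i^B),\qquad X_{i+1}^A=X_i^A\cup Y_{i+1}^A.\tag{2}$$

**3. Undecidability with three nonterminals.** A grammar cannot divide lengths. We therefore simulate a queue that never becomes shorter, a kind of lag system [12].

Fix a Turing machine with undecidable halting problem. Attach the state to the scanned symbol, so that the next content of a cell is a function $\delta$ of that cell and its two neighbours. Three blanks give a blank. Add a letter $H$, and let $\delta$ take the value $H$ exactly when one of its arguments is $H$ or carries the halting state.

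A step of the queue inspects its first three letters $y_1y_2y_3$ and deletes $y_1$. It appends $\delta(y_1,y_2,y_3)$, preceded by $\#\#$ if $y_1y_2=\#\#$. Here $\#$ is a new letter, which $\delta$ reads as a blank. For $n\ge1$, a run of $n+2$ steps transforms

$$\#\#c_1\cdots c_n\quad\text{into}\quad\#\#c'_0\cdots c'_{n+1},$$

the next configuration widened by one cell on each side. Thus the machine halts if and only if the queue at some time begins with $HHH$.

Identify the letters with $0,\dots,m-1$ and put $b=4m$. Encode the queue $y_1\cdots y_n$, $n\ge3$, by

$$x=\sum_{j=1}^n y_jb^{n-j},\qquad d=b^{n-3}.$$

Its *head* is $t=y_1b^2+y_2b+y_3$. Let $T$ be the finite set of all possible heads. We have $t\le x/d<t+\frac14$. If the appended word has length $\ell$ and value $v$ in base $b$, the next queue is encoded by

$$f_t(x,d)=b^\ell(x-y_1b^2d)+v,\qquad g_t(x,d)=b^{\ell-1}d.$$

These are affine forms with integer coefficients depending only on $t$. Since $0\le x\le b^3d$ and $d\ge1$, there is an integer $C\ge1$ with $|f_s(x,d)|,|g_s(x,d)|\le Cd$ for all $s\in T$ and all queues.

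The head can be selected by a maximum. Put

$$h_s(x,d)=2sx-s^2d=d\big((x/d)^2-(s-x/d)^2\big).$$

For the true head $t$ and any other $s\in T$ we have $h_t\ge0$ and $h_t-h_s\ge(\frac9{16}-\frac1{16})d=d/2$. Let

$$k_s=4Ch_s+L(1+x+d),$$

where the integer $L\ge1$ is so large that all the forms $k_s$, $k_s+f_s$, $k_s+g_s$ have nonnegative coefficients. Then $k_t-k_s\ge2Cd$ for $s\ne t$, whence

$$\max_s k_s=k_t,\qquad \max_s(k_s+f_s)=k_t+f_t,\qquad \max_s(k_s+g_s)=k_t+g_t.\tag{3}$$

To each of these forms $\varphi=c+jx+ld$ assign the word $[\varphi]=a^cU^jV^lS^{N-j-l}$, where $N\ge1$ is a common upper bound for the numbers $j+l$. Let $(x_i,d_i)$ encode the queue after $i$ steps, and let $t_i$ be its head. The grammar $G$ has start symbol $S$ and the productions

$$S\to[k_s],\qquad U\to[k_s+f_s],\qquad V\to[k_s+g_s]\qquad(s\in T),$$

$$S\to\lambda,\qquad U\to a^{x_0},\qquad V\to a^{d_0},$$

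together with all productions obtained from these by deleting letters $a$.

Put $w_0=0$ and $w_{i+1}=Nw_i+k_{t_i}(x_i,d_i)$, so that $w_{i+1}>w_i+x_i+d_i$. We claim that

$$(M_i^S,\,M_i^U,\,M_i^V)=(w_i,\ w_i+x_i,\ w_i+d_i).$$

This holds for $i=0$. If it holds for $i$, the right side $[\varphi]$ contributes $Nw_i+\varphi(x_i,d_i)$ to (1), while the terminating productions contribute less than $w_1$. So the claim for $i+1$ follows from (3).

Since $w_i$ increases strictly, an $S$-tree attaining $M_i^S$ has height exactly $i$. Letters can be deleted from it one at a time without changing the height. Hence

$$F_i(G)=\{a^n\mid 0\le n\le w_i\}.$$

Let $G'$ have the additional production $S\to a[k_{t^*}]$, where $t^*$ is the head $HHH$. Its productions are again closed under deleting letters $a$. As long as $t_i\ne t^*$, the new production does not affect (1), because $k_{t^*}+1\le k_{t_i}$. At the first $i$ with $t_i=t^*$, it puts a word of length $w_{i+1}+1$ into $F_{i+1}(G')$. So $G$ and $G'$ are height equivalent exactly when the machine does not halt. This proves our first theorem.

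**Theorem 1.** *Height equivalence is undecidable for one-letter grammars with three nonterminals, and the height equivalent pairs are not recursively enumerable. This holds even if both grammars generate $a^*$, their nonterminating productions are fixed, and one grammar arises from the other by adding a single production.*

In particular, the stopping rule expected in [2] fails for one letter and three nonterminals, and so does every other effective stopping rule.

**4. Tame sequences.** Let $E$ be the shift, $(Eu)_i=u_{i+1}$. An integer sequence $u$ is *tame* if $\chi(E^p)u=0$ for some $p\ge1$ and some monic $\chi\in\mathbb Z[z]$ whose roots are real and nonnegative. It is specified by $p$, $\chi$ and finitely many initial terms. The number $p$ may be replaced by any multiple, if the roots are raised to the corresponding power.

By the elementary theory of linear recurrences, tameness is preserved by integer linear combinations, exact division by a constant, shifts, changes of finitely many terms, interleaving, and restriction to arithmetic progressions. If $u$ is tame and an integer sequence $v$ satisfies $v_{i+1}=kv_i+u_i$ with $k\in\mathbb N$, then $v$ is tame, since $E-k$ divides $E^p-k^p$. This covers partial sums.

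On each residue class modulo $p$, a tame sequence eventually equals an *exponential polynomial* $\sum_\mu q_\mu(i)\mu^i$ with positive real bases $\mu$. The bases and the coefficients of the polynomials $q_\mu$ are computable algebraic numbers, so the dominant term fixes the sign from a computable point on. Modulo any positive integer, the sequence is effectively ultimately periodic.

By quantifier elimination, a formula of Presburger arithmetic is effectively a Boolean combination of linear inequalities and congruences. A function defined by such a formula is affine on each of finitely many definable pieces. So the following hold for every tuple $\mathbf u$ of tame sequences.

(i) For a Presburger formula $\varphi$, the set $\{i\mid\varphi(\mathbf u_i)\}$ is effectively ultimately periodic.

(ii) A Presburger-definable function of $\mathbf u_i$ is a tame sequence.

We also allow a tame sequence to be replaced by $-\infty$ on an ultimately periodic set of indices. Sums and maxima remain tame. A sequence of finite sets is *tame* if it has the form $\{n\mid\varphi(n,\mathbf u_i)\}$ with $\varphi$ and $\mathbf u$ as above. Since $u_i=i$ is tame, finitely many of the sets may be changed at will.

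The following lemma is classical for constant weights; see, for instance, [10]. Our proof uses the factor-counting argument of Morse and Hedlund [7].

**Lemma.** *Let each edge $e$ of a finite directed multigraph carry a tame sequence $w_e$, and give a path $e_0\cdots e_i$ the weight $\sum_jw_{e_j}(j)$. The greatest weight of such a path between two given vertices is tame as a function of $i$.*

*Proof.* Choose $p$ so that, on each class modulo $p$, every $w_e$ is eventually $-\infty$ or eventually an exponential polynomial. Let $n$ be the number of vertices and put $\ell=pn^2$. There are finitely many paths of length $\ell$. So there is $j_0$ such that the order of their weights, when they are placed to start at position $j\ge j_0$, depends only on $j$ modulo $p$.

Order the edges. For large $i$, let $\pi=e_0\cdots e_i$ be the lexicographically first among the heaviest paths between the given vertices, and assume its weight is finite. Every segment of $\pi$ is the first among the heaviest paths with the same ends at the same position. Therefore at most $\ell$ different segments of length $\ell$ start at positions in $J=[j_0,\,i-\ell+1]$.

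Let $N(k)$ count the different segments of length $k$ starting in $J$. Since $1=N(0)\le\dots\le N(\ell)\le\ell$, we have $N(k)=N(k+1)$ for some $k<\ell$. Within $J$, each segment of length $k$ then has a unique extension, so each segment of length $k+1$ determines the next one. These segments thus repeat with preperiod and period at most $\ell$.

It follows that $\pi=\alpha\beta^m\gamma$, where $\beta$ is a nonempty closed path and the lengths of $\alpha,\beta,\gamma$ are bounded independently of $i$. For a fixed triple, regard the weight of $\alpha\beta^m\gamma$ as a function of $i$, equal to $-\infty$ if no $m$ fits. It is tame by closure under partial sums. For large $i$, the greatest weight is the maximum of these finitely many sequences. ∎

**5. From the longest words to all words.** In this section the number $\nu$ of nonterminals is arbitrary.

**Theorem 2.** *If all sequences $M_i^A$ of a one-letter grammar are tame, then so are all sequences $X_i^A$ and $Y_i^A$.*

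*Proof. Step 1: for every modulus $g$ and residue $r$, the greatest element of $Y_i^A$ congruent to $r$ forms a tame sequence, and likewise for $X_i^A$.*

Take a tree of height $i$ attaining this element. Give a node of depth $d$ the *level* $i-d$. The *deficit* of a node with label $B$ and level $j$ is $M_j^B$ minus the length of its subtree. If a node has positive deficit, so does its parent. Mark all nodes of positive deficit, and all nodes on one branch from the root to level 0.

Each level has at most $g$ marked nodes. Otherwise it has $g$ marked nodes off the branch, and some nonempty subset of them has total deficit divisible by $g$. Replacing their subtrees by longest ones would lengthen the tree while keeping its height and residue.

Form a graph whose vertices are the pairs $(\sigma,c)$, where $\sigma$ is a word of at most $g$ nonterminals and $c$ is a residue. For $\sigma\ne\lambda$, an edge from $(\sigma',c')$ to $(\sigma,c)$ consists of a production for each letter of $\sigma$, together with a marking of nonterminal occurrences on the right sides that spell $\sigma'$. Its weight at position $j$ is the number of letters $a$ on these right sides, plus $M_{j-1}^B$ for each unmarked occurrence of a nonterminal $B$. If this number is not congruent to $c-c'$, the weight is $-\infty$ instead. These weights are tame.

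Every path $e_0\cdots e_i$ of finite weight from $(\lambda,0)$ to $(A,r)$ describes an $A$-tree of height $i$ whose length is that weight and is congruent to $r$. The marked tree above is described by such a path. So the Lemma applies. For $X_i^A$, mark the root instead of a whole branch, and add a loop of weight 0 at $(\lambda,0)$.

*Step 2: there are $g\ge1$ and $C$ such that, for all $A$ and $i$,*

$$n\in X_i^A\text{ and }n>C\quad\text{imply}\quad n-g\in X_i^A.\tag{4}$$

Among the $A$-trees of length $n$ and height at most $i$, take one with the fewest nodes. A *pump* is the subtree of a node, less the subtree of a proper descendant with the same label. Deleting a pump does not increase the height, so by minimality every pump contains a letter $a$.

Call a node *high* if its subtree has height at least $\nu$. A high node without high children has a pump of bounded size in its subtree. A chain of $\nu+1$ high nodes, each with exactly one high child, also yields a pump of bounded size. If $n$ is large, the tree of high nodes is large, so it has many leaves or a long chain without branching.

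Hence there is a constant $c$ such that, for large enough $n$, we find any prescribed number of disjoint pumps, each with between 1 and $c$ letters. Put $g=c!$. Among $cg$ such pumps, $g$ have the same number $d$ of letters. Deleting $g/d$ of them proves (4).

The sets $X_i^A\cap[0,C]$ are eventually constant. By (4), a number above $C$ lies in $X_i^A$ exactly when it does not exceed the greatest element of $X_i^A$ in its class modulo $g$. So the sequences $X_i^A$ are tame by Step 1. Consequently the sequences $R_i^{AB}$ are tame. They increase with $i$, and they also satisfy (4) once $C$ is enlarged.

*Step 3: the sets $Y_i^A$.*

Choose $j_0\ge1$ so that all sets $R_j^{AB}\cap[0,C]$ are constant for $j\ge j_0$. For each element $c$ of such a set, draw an edge $e$ from $B$ to $A$ with *cost* $c$. Its *slack* $m_e(j)$ is the greatest multiple of $g$ for which all of

$$c,\ c+g,\ \dots,\ c+m_e(j)$$

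belong to $R_j^{AB}$. By (4), these progressions exhaust $R_j^{AB}$.

Each $m_e$ is nondecreasing, and tame by (ii). If it is bounded, increase $j_0$ until it is constant and replace $e$ by finitely many edges of slack 0. Every edge is now of one of three kinds:

- *rigid*: $m_e=0$;
- *linear*: on each class modulo some $p$, $m_e$ is eventually affine with positive slope;
- *fast*: $m_e(j)/j\to\infty$.

Indeed, if $m_e(j)/j\to\infty$ on one class, this holds on all classes by monotonicity. Otherwise, on each class, $m_e$ is an affine function plus a term tending to 0. Its second differences along the class are integers, so they eventually vanish.

A *route* for $Y_i^A$ consists of a number $b\in Y_{j_0}^B$ and a path $e_{j_0}\cdots e_{i-1}$ from $B$ to $A$. Its cost $c$ is $b$ plus the costs of its edges, and its slack is $m=\sum_jm_{e_j}(j)$. It *covers* $c,c+g,\dots,c+m$. By (2), $Y_i^A$ is the set of covered numbers.

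Choose an integer $K\ge1$ such that always $c\le Ki$. A number $n>Ki$ then lies in $Y_i^A$ exactly when it does not exceed the greatest element of $Y_i^A$ in its class. In view of Step 1, it suffices to express membership for $n\le Ki$ by a Presburger formula in $n$ and $i$.

Put $D=g\cdot\nu!$. Any $\nu$ consecutive edges contain a cycle. So there is $L$ such that any $L$ consecutive edges contain $D$ disjoint copies of one cycle of length at most $\nu$. Given such a stretch beyond the first $\nu$ edges of a route, we may perform an *exchange*. Delete copies of total length $D$ from the stretch. Then take a cycle among the first $\nu$ edges and insert further copies of it, of total length $D$.

Both numbers of copies are multiples of $g$. Thus the cost changes by a multiple of $g$, of absolute value at most $\Delta$, where $\Delta$ is $D$ times the greatest cost of an edge. The edges between the two places advance by $D$ positions, and those beyond the stretch keep their positions.

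Choose $j_1\ge j_0+\nu$ and $N\ge1$ so that every nonrigid edge satisfies $m_e(j)\ge\Delta$ and $Nm_e(j)\ge2Kj$ for $j\ge j_1$. Call a route *rich* if, at positions from $j_1$ on, it has a fast edge or $N$ nonrigid edges. We claim that, for large $i$, a rich route of cost $c$ forces every $n\equiv c\pmod g$ with $c\le n\le Ki$ into $Y_i^A$.

Mark the fast edge or the $N$ nonrigid edges. While $L$ consecutive unmarked edges occur after the first marked one, perform an exchange on them. The first marked edge advances and none moves back. So the process ends, with all marked edges at positions at least $i-NL$. For large $i$, the final route has slack at least $Ki$.

Among the routes met in this process, take the last one whose cost is at most $n$. If it is the final route, it covers $n$. Otherwise the next cost exceeds $n$, so its own cost exceeds $n-\Delta$. Since its slack is at least $\Delta$, it again covers $n$. This proves the claim.

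For large $i$ and $n\le Ki$, therefore, $n\in Y_i^A$ if and only if

(a) some rich route has a cost $c\le n$ with $c\equiv n\pmod g$, or

(b) some route that is not rich covers $n$.

By Parikh's theorem [9], the pairs (length, cost) of a regular set of paths are Presburger-definable. The paths of rich routes form a regular set, which settles (a). A route as in (b) consists of an initial part of fixed length, followed by fewer than $N$ linear edges and the rigid stretches around them. We may quantify over the lengths and costs of these stretches, and the slack of a linear edge is a Presburger-definable function of its position. This settles (b). ∎

The constants in this proof need not be computed. If the sequences $X_i^A$ and $Y_i^A$ are known to be tame, a description of them can be found by search. Enumerate all descriptions by formulas and tame sequences. For each, test the initial values, and test whether (2) holds for all $i$. The latter test is effective by (i), since (2) is a Presburger statement about $\mathbf u_i$ and $\mathbf u_{i+1}$. Some description passes, and any that passes is correct, because (2) determines the sets.

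By (i) once more, *for two grammars satisfying the hypothesis of Theorem 2, the set $\{i\mid F_i(G)=F_i(G')\}$ is effectively ultimately periodic.*

**6. Decidability with two nonterminals.** Recall that a grammar is *nonexpansive* if no nonterminal derives a word containing two occurrences of itself.

**Theorem 3.** *Height equivalence is decidable for pairs of one-letter grammars each of which is nonexpansive or has at most two nonterminals. The heights at which two such grammars agree form an effectively ultimately periodic set.*

*Proof.* By Section 5, it suffices to show that the sequences $M_i^A$ are tame.

Let the grammar first be nonexpansive. We use induction over the classes of mutually reachable nonterminals. A production of $A$ contains at most one occurrence of a nonterminal from the class of $A$. Regard the production as an edge into $A$ from that nonterminal, or from a new vertex $o$ if there is none. Its weight at position $j$ is its number of letters $a$, plus $M_{j-1}^B$ for each occurrence of a nonterminal $B$ from a lower class. Give $o$ a loop of weight 0. Then $M_i^A$ is the greatest weight of a path $e_0\cdots e_i$ from $o$ to $A$, and the Lemma applies.

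Now let there be two nonterminals, with maxima $s_i$ and $t_i$. These are nondecreasing, and we consider only large $i$, for which they are finite. By (1), $(s_{i+1},t_{i+1})=\Phi(s_i,t_i)$, where each coordinate of $\Phi$ is a maximum of forms $c+ks+lt$ with $c,k,l\in\mathbb N$.

*Case 1: one nonterminal does not occur in the productions of the other.* Say $t_{i+1}$ depends only on $t_i$. Either $t_i$ is eventually constant, or it tends to infinity and a single form is eventually maximal. So $t_{i+1}$ is eventually a fixed affine function of $t_i$, and $t$ is tame. This also settles grammars with one nonterminal.

Write $s_{i+1}=f(s_i,t_i)$. For two forms of $f$ with different coefficients of $s$, let $\theta_i$ be the real value of $s$ at which they agree when $t=t_i$. The difference $f(\theta_i,t_i)-\theta_{i+1}$ is eventually a piecewise affine function of $t_i$, so its sign is eventually constant.

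If this difference is nonnegative, monotonicity of $f$ shows that $s_i\ge\theta_i$ implies $s_{i+1}\ge\theta_{i+1}$. If it is negative, $s_i\le\theta_i$ implies $s_{i+1}\le\theta_{i+1}$. In either case $s_i$ eventually stays weakly on one side of $\theta_i$, so one of the two forms stays at least as large as the other. The same is clear for two forms with equal coefficients of $s$. Hence a single form is eventually maximal, so $s_{i+1}=ks_i+(c+lt_i)$, and $s$ is tame.

*Case 2: each nonterminal occurs in a production of the other.* We may assume that the sequences are unbounded. We may also assume that some right side has at least two nonterminal occurrences, since otherwise the grammar is nonexpansive. Then, for a constant $C$,

$$\min(s_{i+1},t_{i+1})\ge\max(s_i,t_i),$$

$$2\min(s_i,t_i)\le\max(s_{i+1},t_{i+1})\le C\max(s_i,t_i).$$

So both sequences grow exponentially, and $r_i=\log(t_i/s_i)$ is bounded.

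Let $\hat f,\hat g$ be the coordinates of $\Phi$ with all constant terms dropped, and put

$$\psi(r)=\log\hat g(1,e^r)-\log\hat f(1,e^r).$$

By the exponential growth, $r_{i+1}=\psi(r_i)+\varepsilon_i$ with $\sum|\varepsilon_i|<\infty$. Both logarithms are nondecreasing and 1-Lipschitz in $r$, so $\psi$ is 1-Lipschitz.

The map $\psi$ has a fixed point $z$. Otherwise $\psi(r)-r$ would have constant sign and stay away from 0 on bounded sets, making $r_i$ unbounded. From $|r_{i+1}-z|\le|r_i-z|+|\varepsilon_i|$ we see that $|r_i-z|$ converges. Hence $r_i$ has at most two limit points, and for large $i$ the one near $r_i$ determines the one near $r_{i+1}$. It follows that $t_{2i}/s_{2i}$ tends to a limit $\theta>0$.

Put $v_i=(s_{2i},t_{2i})$. The coordinates of $\Phi\circ\Phi$ are again maxima of forms with coefficients in $\mathbb N$. In each coordinate, keep only the forms whose linear part is maximal at $(1,\theta)$. The others are never maximal at $v_i$ for large $i$. We show that maximal forms can be chosen ultimately periodically.

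If $\theta$ is irrational, the remaining forms of a coordinate differ only by constants, and there is nothing to prove. Otherwise let $\theta=q/p$ with positive integers $p,q$. Put $\xi=pt-qs$, and let $\xi_i$ be its value at $v_i$. Two remaining forms of a coordinate differ by an affine function of $\xi$. So the choice of maximal forms depends only on $\xi_i$, and for large $|\xi_i|$ only on its sign.

If $f_1,f_2$ are the chosen forms, then $\xi_{i+1}=(pf_2-qf_1)(v_i)$. The linear part of $pf_2-qf_1$ vanishes at $(p,q)$, because the ratio of the coordinates of $v_{i+1}$ also tends to $q/p$. Thus $\xi_{i+1}$ is an affine function of $\xi_i$, determined by the chosen forms. Consequently the integer sequence $\xi_i$ is ultimately periodic, or else $|\xi_i|\to\infty$ and eventually the sign of $\xi_i$ determines that of $\xi_{i+1}$. In both cases the choice of forms is ultimately periodic.

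On each class modulo some $P$ we now have $v_{i+P}=\mathsf Mv_i+\mathbf c$ for large $i$, where $\mathsf M$ is a nonnegative integer $2\times2$ matrix. Its eigenvalues are real, so those of $\mathsf M^2$ are nonnegative. Hence the coordinates of $v_i$ are tame. By (ii), so are those of $\Phi(v_i)$, and interleaving completes the proof. ∎

**7. Larger alphabets.** Kunc [4] proved that no algorithm decides, for finite languages $K,L,M$, whether $K^nM=L^nM$ for all $n\ge0$. The grammar with productions $S\to uS$ for $u\in K$ and $S\to v$ for $v\in M$ has $F_n=K^nM$. After a binary coding, this shows that height equivalence is undecidable with two letters and one nonterminal.

We turn to the class of [2], with one nonterminal and one nonterminating production. Consider

$$G:\ S\to aSbSab\mid\lambda,\qquad G':\ S\to aSbabS\mid\lambda.$$

Both have $F_0=\{\lambda\}$ and $F_1=\{abab\}$. These words commute with $ab$, so the sets $F_2$ also agree. Now read $a,b$ as brackets. Every word of $L(G)$ has the form $ax_1b\cdots ax_nb\,(ab)^n$ with well-bracketed $x_j$. The word $ab\cdot ab\cdot a(abab)b\cdot ab$ of $L(G')$ has four outermost bracket pairs, and the third is not $ab$. So it is not in $L(G)$.

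Three sets therefore do not determine the language. One more always suffices.

**Theorem 4.** *Let $G$ and $G'$ be grammars over any terminal alphabet, each with the single nonterminal $S$ and exactly one nonterminating production. If $F_i(G)=F_i(G')$ for $i\le3$, they are height equivalent. They even have the same productions, unless all words of $L(G)$ are prefixes of one periodic word $\rho^\omega$. The bound 3 cannot be lowered.*

*Proof.* The example gives the last assertion. We use two standard facts. If $\rho$ is primitive, all occurrences in $\rho^\omega$ of a word of length $|\rho|$ start at positions congruent modulo $|\rho|$. Two noncommuting elements of a free group freely generate a subgroup. The opening argument is of a kind familiar from one-variable word equations; compare [8].

For a word $\pi$ over the terminals and $S$, let $\pi(x)$ result from replacing every $S$ by $x$. For a set $Z$, let $\pi(Z)$ result from replacing the occurrences of $S$ independently by words of $Z$. Let $P,Q$ be the two nonterminating right sides. The set $F_0$ lists the terminating productions, so we may assume that $P\ne Q$ and $F_0\ne\emptyset$.

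Put $Z_i=F_0\cup\dots\cup F_i$. Then

$$P(Z_i)=F_1\cup\dots\cup F_{i+1}=Q(Z_i)\qquad(i\le2).$$

Order words first by length and then lexicographically, and let $w_i=\max Z_i$. This order is compatible with catenation, so $w_{i+1}=P(w_i)=Q(w_i)$ for $i\le2$.

If $|w_1|=|w_0|$, then $P,Q$ are distinct powers of $S$, so $w_0=\lambda$ and all sets equal $\{\lambda\}$. Otherwise both $P$ and $Q$ contain $(|w_2|-|w_1|)/(|w_1|-|w_0|)$ occurrences of $S$, and hence equally many terminals. They cannot first differ in two terminal letters. By symmetry we may write

$$P=\pi S\sigma,\qquad Q=\pi\gamma S\tau,$$

where $\gamma$ is a nonempty terminal word. Let $\rho$ be its primitive root. Every solution of $P(x)=Q(x)$ satisfies

$$x\,\sigma(x)=\gamma x\,\tau(x).\tag{5}$$

So it is a prefix of $\gamma x$, and therefore of $\rho^\omega$. This applies to $w_1$ and $w_2$. It also applies to the least of the longest words of $Z_1$, which yields the least of the longest words of $P(Z_1)=Q(Z_1)$. Hence $w_1$ is the only longest word of $Z_1$.

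Since $|w_1|\ge|\gamma|$, both $w_1$ and $w_2$ begin with $\rho$. So $\sigma(w_1)$ and $\sigma(w_2)$ have the same prefix of length $|\rho|$. By (5), this prefix occurs in $\rho^\omega$ at positions $|w_1|$ and $|w_2|$, which are therefore congruent modulo $|\rho|$.

Let $q$ be the shortest word with $w_1q\in\rho^*$. Then $P(w_1)q=w_2q\in\rho^*$, and every substituted copy of $w_1$ starts at a multiple of $|\rho|$. The same holds for $Q$. Consequently

$$Pq=P_1(Sq),\qquad Qq=Q_1(Sq),\tag{6}$$

where $P_1\ne Q_1$ are products of the symbols $\rho$ and $S$, each symbol occurring equally often in both. The set $Z=Z_1q$ satisfies $P_1(Z)=Q_1(Z)$, and its only longest word is $u=w_1q\in\rho^*$.

We claim that $Z\subseteq\rho^*$. By symmetry, write $P_1=\pi_1S\sigma_1$ and $Q_1=\pi_1\rho\tau_1$. Let

$$\pi_1(u)=\rho^h,\qquad u\,\sigma_1(u)=\rho\,\tau_1(u)=\rho^N.$$

Suppose that $Z\setminus\rho^*$ is not empty. Among its longest words choose $x$ so that the longest common prefix of $x\rho^\omega$ and $\rho^\omega$ is as short as possible. This prefix is finite because $x\notin\rho^*$. Put $\delta=|u|-|x|>0$.

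The word $\rho^hx\,\sigma_1(u)$ lies in $Q_1(Z)\setminus\rho^*$ and is $\delta$ letters shorter than $Q_1(u)$. So it arises from $Q_1$ by substituting a word $x'\in Z\setminus\rho^*$ of length $|x|$ for one $S$, and $u$ for all the others. Let $\rho^{h'}$ be the part preceding $x'$.

If that $S$ lay in $\tau_1$, we would have $h'>h$ and $x\rho^\omega=\rho^{h'-h}x'\rho^\omega$, contrary to the choice of $x$. So it lies in $\pi_1$. Then $\rho^{h-h'}x=x'\rho^{h-h'}$ and $|\rho^{h-h'}|\ge|u|>|x|$. Hence $x$ is a suffix of $u$, say $u=zx$ with $z\notin\rho^*$. In the free group, $x\,\sigma_1(u)=z^{-1}\rho^N$.

Now take any $W\in\pi_1(Z)$. Since $P_1(Z)=Q_1(Z)$, there are $W'\in\pi_1(Z)$ and $y\in\rho\,\tau_1(Z)$ with

$$Wx\,\sigma_1(u)=W'y.$$

If $y\notin\rho^*$, then $|y|\le|\rho^N|-\delta=|x\,\sigma_1(u)|$. But then $y$ is a suffix of $\rho^N$ beginning with $\rho$, which forces $y\in\rho^*$. So $y\in\rho^*$ in any case, and $W'=Wz^{-1}\rho^n$ for some integer $n$.

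As $\pi_1(Z)$ is finite, repeating this step gives a nonempty product of elements $z^{-1}\rho^n$ equal to 1. This is impossible, because $z$ and $\rho$ do not commute and the exponent sum of $z$ is negative. The claim follows.

Thus $F_0q\subseteq\rho^*$. By (6) and induction, $wq\in\rho^*$ for every word $w$ generated by either grammar. These words are prefixes of $\rho^\omega$, so they are determined by their lengths. The lengths occurring in $F_i$ depend only on $F_0$ and on the numbers of terminals and nonterminals in the nonterminating production. These data agree for $G$ and $G'$. ∎

For this class, inference needs no a priori bound. One reads $F_0,\dots,F_3$ and outputs the first grammar of the class that produces these four sets.
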